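# Strongly Normalising Superdeduction for Consistent Recursively Enumerable Theories over Finite Signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superdeduction replaces axioms by inference rules computed from a rewrite system. We determine which classical first-order theories over a finite signature can be presented in this way with a strongly normalising cut-elimination, when auxiliary symbols are allowed. They are exactly the consistent, recursively enumerable ones. The presentation is conservative, its rewrite system is finite, orthogonal and terminating, and normalisation holds for the full non-deterministic reduction of Houtmann's extension of the $\overline{\lambda}\mu\tilde\mu$-calculus. In particular, ZFC has such a presentation if and only if it is consistent. We also show that every recursively enumerable set of true arithmetical sentences is provable in a finite, strongly normalising extension of one fixed presentation of the natural numbers. In these extensions, a normal proof that a Diophantine equation is solvable bounds a solution.

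## 1 Introduction

**Superdeduction** [2] starts from a set $\mathcal R$ of *proposition rewrite rules* $l\to\varphi$, where $l$ is an atom containing the free variables of $\varphi$. The rules stand for the theory $\mathrm{Th}(\mathcal R)$ whose axioms are the sentences $\forall\bar x\,(l\Leftrightarrow\varphi)$. Each rule is compiled into sequent calculus inferences that introduce $l$ on the right and on the left. Houtmann [15] gave these inferences proofterms in an extension $\overline{\lambda}\mu\tilde\mu_{\mathcal R}$ of the calculus of Curien and Herbelin [5]. His strong normalisation theorem assumes the following.

**Hypothesis 1.** *Rewriting by $\mathcal R$ is confluent and weakly normalising, and the left-hand sides of $\mathcal R$ contain no function symbol.*

We will see that this theorem also needs linear left-hand sides, and that it then applies only to theories with a one-element model. This leaves the question of which theories admit a normalising superdeduction system at all.

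Dowek [8] lists the corresponding characterisation problem for deduction modulo among the main open problems of that area. Normalisation has been obtained for particular theories, including simple type theory [10], arithmetic [11] and intuitionistic Zermelo set theory [9]. The closest general result is due to Burel [3], following Dowek [6]: every finite consistent classical theory has a presentation by polarised rewrite rules in which cut is admissible. That result does not provide a terminating reduction of proofs, and admissibility is strictly weaker than normalisation [14].

We answer the question for classical theories over a finite signature, allowing auxiliary symbols. Consistency and recursive enumerability are necessary, and they suffice (Theorem 3). The rewrite systems we construct are finite and left-linear, and they satisfy Hypothesis 1 except for its clause on function symbols.

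The main step is that any recursively enumerable set of true arithmetical sentences can be made provable without losing normalisation (Theorem 2). To this end we write rules under which the failure of one of the sentences would produce Yablo's paradox. Since the sentences are true, the recursion behind the paradox is well-founded, and it can be solved in reducibility candidates. We apply this to the sentence saying that a certain arithmetically defined structure is a model of the given theory.

**The $\overline{\lambda}\mu\tilde\mu$-calculus** has commands, terms and environments
$$c::=\langle\pi\mid e\rangle,\qquad \pi::=x\mid\lambda x.\pi\mid\mu\alpha.c\mid\lambda\mathsf x.\pi,\qquad e::=\alpha\mid\pi\cdot e\mid\tilde\mu x.c\mid\mathsf t\cdot e\mid\mathfrak f,$$
where $\mathsf x$ and $\mathsf t$ are first-order variables and terms. Reduction is the closure under all contexts of
$$\begin{aligned}
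\langle\lambda x.\pi\mid\pi'\cdot e\rangle&\to\langle\pi[\pi'/x]\mid e\rangle, &\langle\mu\alpha.c\mid e\rangle&\to c[e/\alpha],\\
\langle\lambda\mathsf x.\pi\mid\mathsf t\cdot e\rangle&\to\langle\pi[\mathsf t/\mathsf x]\mid e\rangle, &\langle\pi\mid\tilde\mu x.c\rangle&\to c[\pi/x].
\end{aligned}$$
Typing takes place in contexts $\Gamma$ (for the variables $x$) and $\Delta$ (for the variables $\alpha$), which we leave implicit. Variables have their declared types and $\mathfrak f$ has type $\bot$. The other rules are
$$\frac{\vdash\pi:A\qquad e:A\vdash}{\langle\pi\mid e\rangle\ \rhd\ \vdash}\qquad
\frac{c\ \rhd\ \vdash\alpha:A}{\vdash\mu\alpha.c:A}\qquad
\frac{c\ \rhd\ x:A\vdash}{\tilde\mu x.c:A\vdash}\qquad
\frac{x:A\vdash\pi:B}{\vdash\lambda x.\pi:A\Rightarrow B}$$
$$\frac{\vdash\pi:A\qquad e:B\vdash}{\pi\cdot e:A\Rightarrow B\vdash}\qquad
\frac{\vdash\pi:A}{\vdash\lambda\mathsf x.\pi:\forall\mathsf x\,A}\ (\mathsf x\text{ not free in }\Gamma,\Delta)\qquad
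\frac{e:A[\mathsf t/\mathsf x]\vdash}{\mathsf t\cdot e:\forall\mathsf x\,A\vdash}.$$

**Notations.** Logic is classical and one-sorted. The primitive connectives are $\Rightarrow,\bot,\forall$, and the others are abbreviations. Equality is not built in: a theory with equality includes its congruence axioms. A rewrite system is *non-overlapping* if no two left-hand sides have a common instance. It is then confluent, since redexes are never nested. It is *orthogonal* if, in addition, no left-hand side repeats a variable. We abbreviate "recursively enumerable" to r.e. From Section 3 on, first-order variables are written in italics.

## 2 Normalising in $\overline{\lambda}\mu\tilde\mu_{\mathcal R}$

A rule $r:l\to\varphi$ is *flat* if $\varphi$ is $A$, $\bot$, $A\Rightarrow B$ or $\forall\mathsf x\,A$, with $A,B$ atomic. We need the calculus of [15] only for flat rules. It adds the following constructs of type $l$, for every instance of $r$. The right constructs are terms and the left constructs are environments.

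| $\varphi$ | side | construct | premisses | interpretation |
|---|---|---|---|---|
| $A$ | right | $r(\mu(\alpha).c)$ | $c\rhd{}\vdash\alpha:A$ | $\mu\alpha.c$ |
| | left | $r(\tilde\mu(y).c)$ | $c\rhd y:A\vdash$ | $\tilde\mu y.c$ |
| $\bot$ | right | $r(\mu().c)$ | $c\rhd{}\vdash$ | $\mu\alpha.c$, with $\alpha$ fresh |
| | left | $r()$ | none | $\mathfrak f$ |
| $A\Rightarrow B$ | right | $r(\mu(x,\alpha).c)$ | $c\rhd x:A\vdash\alpha:B$ | $\lambda x.\mu\alpha.c$ |
| | left | $r(\tilde\mu(\beta).c_1,\tilde\mu(y).c_2)$ | $c_1\rhd{}\vdash\beta:A$ and $c_2\rhd y:B\vdash$ | $(\mu\beta.c_1)\cdot(\tilde\mu y.c_2)$ |
| $\forall\mathsf x\,A$ | right | $r(\mathsf x?,\mu(\alpha).c)$ | $c\rhd{}\vdash\alpha:A$, with $\mathsf x$ fresh | $\lambda\mathsf x.\mu\alpha.c$ |
| | left | $r(\mathsf t!,\tilde\mu(y).c)$ | $c\rhd y:A[\mathsf t/\mathsf x]\vdash$ | $\mathsf t\cdot\tilde\mu y.c$ |

A cut between the two constructs of a rule reduces to any normal form of the cut between their interpretations, the premisses being treated as opaque. This amounts to one or two ordinary steps at the root. Reduction preserves types [15, Theorem 1].

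**Definition 1.** A *normalising presentation* of a theory $T$ over a signature $L$ is a finite, flat, orthogonal and terminating system $\mathcal R$, over a signature containing $L$, such that:

1. an $L$-sentence is provable in $\overline{\lambda}\mu\tilde\mu_{\mathcal R}$ if and only if it is a theorem of $T$;
2. all commands, terms and environments typable in $\overline{\lambda}\mu\tilde\mu_{\mathcal R}$, in any context, are strongly normalising.

**Lemma 1.** *Let $\mathcal R$ be flat and non-overlapping. A sequent is provable in $\overline{\lambda}\mu\tilde\mu_{\mathcal R}$ if and only if it follows from $\mathrm{Th}(\mathcal R)$. Well-typed normal forms are cut-free, in the sense that each of their commands has a variable on one side. In particular, no normal command proves the empty sequent.*

*Proof.* The plain calculus is sound and complete for classical logic, and each added inference is derivable from $\mathrm{Th}(\mathcal R)$. Conversely, $l\vdash\varphi$ and $\varphi\vdash l$ follow from axioms by one added inference and at most one logical inference.

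Consider a well-typed command with no variable on either side. If one side begins with $\mu$ or $\tilde\mu$, it is a redex. Otherwise its cut formula is an implication, a universal formula or an atom, and the two sides are matching constructs. In the atomic case they belong to the same rule, because $\mathcal R$ is non-overlapping. So the command is again a redex. A normal command therefore has a free variable, and its sequent is not empty. ∎

An *algebra* is a set $\mathcal B$ with an element $\bot$, a binary operation $\Rightarrow$, and a map $\bigwedge$ from the non-empty subsets of $\mathcal B$ to $\mathcal B$. No law is imposed. A $\mathcal B$-valued structure has a non-empty domain $D$, interprets function symbols as usual, and interprets predicates by maps $D^n\to\mathcal B$. Formulæ are evaluated with the operations of $\mathcal B$, where
$$[\![\forall\mathsf x\,A]\!]_\rho=\bigwedge\{[\![A]\!]_{\rho[\mathsf x:=d]}:d\in D\}.$$

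**Definition 2.** A *$\mathcal B$-model* of $\mathcal R$ is a $\mathcal B$-valued structure in which $[\![l]\!]_\rho=[\![\varphi]\!]_\rho$ for every rule $l\to\varphi$ and every assignment $\rho$. The system $\mathcal R$ is *solvable* if it has a $\mathcal B$-model for every algebra $\mathcal B$.

This is Dowek's super-consistency [7] with the laws on truth values removed. For $\mathcal B=\{0,1\}$ with the usual operations, the $\mathcal B$-models are the ordinary models of $\mathrm{Th}(\mathcal R)$.

We will check termination with *chains*. A chain is a sequence of atoms, each occurring in a one-step reduct of the previous one, with bound variables left as variables. By König's lemma, rewriting terminates if and only if there is no infinite chain.

Any system $\mathcal R$ has a *flattening* $\mathcal R^\flat$. Give each occurrence of a proper subformula $\psi$ of a right-hand side a fresh name $P_\psi(\bar z)$, where $\bar z$ lists its free variables. Write $\psi^\circ$ for $\psi$ with its immediate subformulæ replaced by their names. Then $\mathcal R^\flat$ consists of the rules $l\to\varphi^\circ$ and $P_\psi(\bar z)\to\psi^\circ$.

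**Lemma 2.** *Flattening preserves each of finiteness, non-overlap, orthogonality, termination and solvability. The theory $\mathrm{Th}(\mathcal R^\flat)$ is a conservative extension of $\mathrm{Th}(\mathcal R)$.*

*Proof.* The first three properties are clear. An infinite chain of $\mathcal R^\flat$ contains infinitely many old atoms, and these form a chain of $\mathcal R$. The $\mathcal B$-models of $\mathcal R^\flat$ are exactly those of $\mathcal R$, expanded by giving $P_\psi$ the value of $\psi$. ∎

The next proof combines two known methods: the pre-models of Dowek and Werner [10] and the symmetric candidates of Barbanera and Berardi [1] (see also [19, 20]).

**Theorem 1 (Strong Normalisation).** *If $\mathcal R$ is flat and solvable, every well-typed expression of $\overline{\lambda}\mu\tilde\mu_{\mathcal R}$ is strongly normalising.*

*Proof.* Replace every added construct by its interpretation. This commutes with substitution and sends each reduction step to at least one step. The result is typable in the plain calculus extended with a *folding* rule, which changes the type of a term or environment from an instance of $\varphi$ to the same instance of $l$. It suffices to normalise such expressions.

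Let $SN$ be the set of strongly normalising untyped plain expressions. A *candidate* $a$ consists of a set $a^+$ of terms and a set $a^-$ of environments such that:

- **(C1)** both sets contain the variables of their kind and are closed under reduction;
- **(C2)** $\langle\pi\mid e\rangle\in SN$ for all $\pi\in a^+$ and $e\in a^-$;
- **(C3)** $\mu\alpha.c\in a^+$ if $c[e/\alpha]\in SN$ for all $e\in a^-$, and $\tilde\mu x.c\in a^-$ if $c[\pi/x]\in SN$ for all $\pi\in a^+$.

By (C1) and (C2), both sets lie in $SN$.

A *seed* is a pair $(V,W)$ of sets of terms and environments in $SN$ that satisfies (C1), has no member beginning with $\mu$ or $\tilde\mu$, and is such that every root reduct of $\langle v\mid w\rangle$ is in $SN$ for $v\in V$ and $w\in W$. We extend each seed to a candidate. Put
$$\begin{aligned}
F(E)&=V\cup\{\mu\alpha.c: c[e/\alpha]\in SN\text{ for all }e\in E\},\\
G(P)&=W\cup\{\tilde\mu x.c: c[\pi/x]\in SN\text{ for all }\pi\in P\}.
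\end{aligned}$$
Both maps reverse inclusion. Let $a^+$ be the least fixed point of $F\circ G$ and let $a^-=G(a^+)$, so that $a^+=F(a^-)$. Then (C3) holds, and (C1) holds because reduction is stable under substitution. Substituting a variable for itself shows that both sets lie in $SN$.

We prove (C2) by well-founded induction on $(\pi,e)$ under reduction. An inner reduct of $\langle\pi\mid e\rangle$ is covered by the induction hypothesis. A root $\mu$- or $\tilde\mu$-reduct is in $SN$ by the definition of $F$ or $G$. For any other root step, $\pi\in V$ and $e\in W$, so the seed condition applies.

The candidates form an algebra. We define $\bot$, $a\Rightarrow b$ and $\bigwedge S$ by extending the following pairs, to which the variables are added:
$$\begin{array}{lll}
\bot:&\emptyset,&\{\mathfrak f\};\\
a\Rightarrow b:&\{\lambda x.\pi:\pi[\pi'/x]\in b^+\text{ for all }\pi'\in a^+\},&\{\pi\cdot e:\pi\in a^+,\ e\in b^-\};\\
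\bigwedge S:&\{\lambda\mathsf x.\pi:\pi[\mathsf t/\mathsf x]\in a^+\text{ for all }\mathsf t\text{ and all }a\in S\},&\{\mathsf t\cdot e:e\in a^-\text{ for some }a\in S\}.
\end{array}$$
These are seeds by (C1) and (C2) for the arguments, using in the last case that $S$ is non-empty.

Take a model of $\mathcal R$ in this algebra. Let $\rho$ be an assignment. Let $\sigma$ be a simultaneous substitution, arbitrary on first-order variables, which sends each $x:A$ of the context into $[\![A]\!]_\rho^+$ and each $\alpha:A$ into $[\![A]\!]_\rho^-$. We show by induction on typing, for all such $\rho$ and $\sigma$, that
$$c\sigma\in SN,\qquad \pi\sigma\in[\![A]\!]_\rho^+\ \text{ if }\pi:A,\qquad e\sigma\in[\![A]\!]_\rho^-\ \text{ if }e:A.$$
Cut uses (C2), and the $\mu$ and $\tilde\mu$ rules use (C3). The rules for $\bot$ and $\Rightarrow$ follow from their seeds. For $\lambda\mathsf x.\pi$, apply the induction hypothesis to $\rho[\mathsf x:=d]$ and $\sigma[\mathsf x:=\mathsf t]$ for all $d$ and $\mathsf t$, as the eigenvariable condition permits. For $\mathsf t\cdot e$, use $[\![A[\mathsf t/\mathsf x]]\!]_\rho=[\![A]\!]_{\rho[\mathsf x:=[\![\mathsf t]\!]_\rho]}$. Folding does not change the candidate. Taking the identity for $\sigma$ concludes the proof. ∎

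## 3 Presenting true arithmetic

Our fixed system $\mathcal R_0$ adapts the presentation of arithmetic in [11] so that no term is rewritten. It has function symbols $0,s$ and a predicate $\varepsilon$ for membership in a class. The letter $X$ is an ordinary first-order variable.
$$\begin{aligned}
N(x)&\to\forall X\,\big(0\mathrel\varepsilon X\Rightarrow\forall y\,(y\mathrel\varepsilon X\Rightarrow sy\mathrel\varepsilon X)\Rightarrow x\mathrel\varepsilon X\big)\\
x\approx y&\to\forall X\,(x\mathrel\varepsilon X\Rightarrow y\mathrel\varepsilon X)
\end{aligned}$$
$$\begin{aligned}
\mathit{Pred}(0,y)&\to\bot&\mathit{Pred}(sx,y)&\to x\approx y\\
\mathit{Add}(x,0,z)&\to x\approx z&\mathit{Add}(x,sy,z)&\to\exists w\,(N(w)\wedge\mathit{Add}(x,y,w)\wedge sw\approx z)\\
\mathit{Mul}(x,0,z)&\to0\approx z&\mathit{Mul}(x,sy,z)&\to\exists w\,(N(w)\wedge\mathit{Mul}(x,y,w)\wedge\mathit{Add}(w,x,z))
\end{aligned}$$
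Let $\varphi$ be an arithmetical formula, possibly with extra predicates. Its translation $\varphi^N$ is obtained by naming compound terms with existentially quantified variables, expressing $=,+,\times$ by $\approx,\mathit{Add},\mathit{Mul}$, and relativising all quantifiers to $N$.

**Recursions.** We next express definition by recursion along an r.e. relation $\prec$. Choose a register machine with initial state $q_0$ and halting state $q_h$ that halts from registers $(a,b,\bar0)$ exactly when $b\prec a$. Given a $\Sigma_1$ definition of $\prec$, the usual construction yields a machine for which Peano arithmetic (PA) proves this equivalence.

Write the instructions as transitions $(q,\bar u)\mapsto(q',\bar u')$ between patterns. An increment is one transition, replacing $x_i$ by $sx_i$. A test-and-decrement is two transitions, with $0$ and $sx_i$ in position $i$ of $\bar u$.

Let $\Phi(a,Z)$ be an arithmetical formula with an extra unary predicate $Z$. It may also mention predicates $Y'$ defined by earlier recursions. The *recursion* for $(\prec,\Phi)$ has fresh predicates $Y$ and $H_q$, and the rules
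$$\begin{aligned}
H_q(0,b,\bar x)&\to\bot&&\text{for every state }q,\\
H_q(sn,b,\bar u)&\to H_{q'}(n,b,\bar u')&&\text{for every transition},\\
H_{q_h}(sn,b,\bar x)&\to Y(b),\\
Y(a)&\to\Phi^N(a,Z_a),
\end{aligned}$$
where $Z_a(b)$ stands for $\exists n\,(N(n)\wedge H_{q_0}(n,b,a,b,\bar0))$. Thus $Y(a)$ can consult $Y(b)$ only after the machine has checked that $b\prec a$. The *clock* $n$ is a bound variable, which will keep rewriting finite.

**Classes.** Fix finitely many successive recursions. A formula is *numerical* if its only function symbols are $0,s$ and its predicates are among $N,\approx,\mathit{Pred},\mathit{Add},\mathit{Mul}$ and those of the recursions. Its quantifiers need not be relativised. For each numerical formula $\varphi(x,\bar y)$, add a function symbol $c_\varphi$ and the *class rule*
$$x\mathrel\varepsilon c_\varphi(\bar y)\to\varphi(x,\bar y).$$
Let $\mathcal R_\infty$ consist of $\mathcal R_0$, the recursions and all the class rules.

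**Lemma 3.** *The system $\mathcal R_\infty$ is orthogonal and terminating. If the relations $\prec$ of its recursions are well-founded on $\mathbb N$, then for every algebra $\mathcal B$ it has a $\mathcal B$-model with infinite domain.*

*Proof.* Orthogonality is visible on the left-hand sides. The atoms $t\mathrel\varepsilon X$ and $H_q(n,\dots)$ are irreducible when $X$ and $n$ are variables. All the $\varepsilon$-atoms produced by $N$ and $\approx$, and all the $H$-atoms produced by a predicate $Y$, have this form. Order the predicates as
$$\{N,\approx\}<\mathit{Pred}<\mathit{Add}<\mathit{Mul}<Y^1<\{H^1_q\}_q<Y^2<\{H^2_q\}_q<\dots<\varepsilon,$$
where superscripts number the recursions. Every other step of a chain either descends in this order, or stays at its level and removes an $s$ from the second argument of $\mathit{Add}$ or $\mathit{Mul}$, or from a clock. So chains are finite.

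Given $\mathcal B$, take $D=\mathbb N\times\mathcal B^{\mathbb N}$, and call the two components of an element its *number* and its *class*. Let $0$ and $s$ act as usual on numbers and return the constant class $\bot$. Let the value of $d\mathrel\varepsilon d'$ be the class of $d'$ applied to the number of $d$. All remaining predicates will depend only on the numbers of their arguments.

Define $N$ and $\approx$ by their right-hand sides, which mention only $0,s,\varepsilon$. Then define $\mathit{Pred}$, $\mathit{Add}$ and $\mathit{Mul}$ by their rules, using recursion on $\mathbb N$.

Treat the recursions in order. We require
$$H_q(n,b,\bar x)=\begin{cases}Y(b)&\text{if the machine reaches }q_h\text{ from }(q,\bar x)\text{ in fewer than }n\text{ steps},\\ \bot&\text{otherwise.}\end{cases}$$
This validates the $H$-rules whatever $Y$ is. Each value $H_{q_0}(n,b,a,b,\bar0)$ is then either $\bot$, or $Y(b)$ with $b\prec a$. Hence the value of $\Phi^N(a,Z_a)$ depends only on the values $Y(b)$ for $b\prec a$. Well-founded recursion therefore defines a map $Y$ that validates the last rule.

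Numerical formulæ now have values, which depend only on the numbers of their free variables. Give $c_\varphi(\bar d)$ the number $0$ and the class sending $k$ to the value of $\varphi(k,\bar d)$. This validates the class rules. It changes no earlier value, since no right-hand side contains a symbol $c_\varphi$. ∎

**Lemma 4.** *In every two-valued model of $\mathcal R_\infty$, the quotient $\mathfrak N=N/{\approx}$ is a model of PA, with induction also for formulæ containing the recursion predicates. For each recursion it satisfies*
$$\forall a\,\big(Y(a)\Leftrightarrow\Phi(a,\{b:b\prec a\wedge Y(b)\})\big).\tag{1}$$

*Proof.* The relation $\approx$ is reflexive. By the class rules, $x\approx x'$ and $\varphi(x)$ imply $\varphi(x')$ for every numerical $\varphi$. So $\approx$ is an equivalence respected by $s$ and by all numerical formulæ. The predicate $N$ holds of $0$ and is closed under $s$. Instantiating its definition with the class of $N(x)\wedge\varphi(x)$ gives induction over $N$ for every numerical $\varphi$.

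The atom $\mathit{Pred}(sx,x)$ is true. Hence $sx\approx0$ is impossible, and $sx\approx sy$ implies $y\approx x$. For $x,y$ in $N$, induction on $y$ gives a $z$ in $N$ with $\forall z'\,(\mathit{Add}(x,y,z')\Leftrightarrow z\approx z')$, and then likewise for $\mathit{Mul}$. The rules say that the resulting operations obey the usual recursion equations. This proves the first assertion.

Let $\mathit{Halt}_q(n,\bar x)$ be the usual arithmetical formula saying that the machine reaches $q_h$ from $(q,\bar x)$ in fewer than $n$ steps. PA proves $\neg\mathit{Halt}_q(0,\bar x)$ and $\mathit{Halt}_{q_h}(sn,\bar x)$. For each transition it also proves $\mathit{Halt}_q(sn,\bar u)\Leftrightarrow\mathit{Halt}_{q'}(n,\bar u')$. By induction on $n$ in $\mathfrak N$, simultaneously for the finitely many states, we get
$$\forall b\,\forall\bar x\,\big(H_q(n,b,\bar x)\Leftrightarrow\mathit{Halt}_q(n,\bar x)\wedge Y(b)\big).$$
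At a test instruction this uses that every element of $\mathfrak N$ is zero or a successor. Hence $Z_a(b)$ is equivalent to $b\prec a\wedge Y(b)$, which gives (1). ∎

Lemma 3 uses well-foundedness in the standard numbers only, whereas (1) holds in every model. We exploit this difference with two known ideas. The first is the reduction of arithmetical truth to well-foundedness, as in Kreisel, Shoenfield and Wang [18]. The second is that recursion along a relation implies its well-foundedness, as shown by Flumini and Sato [12]. We use it in the form of Yablo's paradox [21].

**Theorem 2 (True Arithmetic).** *Let $S$ be an r.e. set of arithmetical sentences true in $\mathbb N$. There is a finite, orthogonal, terminating and solvable system $\mathcal R_S\supseteq\mathcal R_0$ such that, in each of its two-valued models, $N/{\approx}$ is a well-defined arithmetical structure satisfying $S$. Consequently $\overline{\lambda}\mu\tilde\mu_{\mathcal R_S^\flat}$ is strongly normalising and proves $\chi^N$ for every $\chi\in S$.*

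*Proof.* We use two recursions, and identify sentences with their codes.

**1. A truth predicate.** Let $b\prec_1a$ mean that $a$ is a sentence and that $b$ is a side of $a$, if $a$ is an implication, or a numeral instance of $a$, if $a$ is universal. This relation is well-founded, since it lowers the number of logical symbols. Let $\Phi_1(a,Z)$ say that $a$ is a sentence of one of the following kinds:

- a true closed equation;
- $\psi\Rightarrow\psi'$, where $Z(\psi)$ implies $Z(\psi')$;
- $\forall x\,\psi$, where $Z$ holds of every numeral instance of $\psi$.

Call the predicate of this recursion $\mathit{Tr}$. Since $\Phi_1(a,Z)$ consults $Z$ only at $\prec_1$-predecessors of $a$, equation (1) gives Tarski's conditions
$$\mathit{TC}:\qquad\forall a\,(\mathit{Tr}(a)\Leftrightarrow\Phi_1(a,\mathit{Tr})).$$
Let $\mathit{Ax}$ be a $\Sigma_1$ definition of $S$, and put
$$\tau:\qquad\mathit{TC}\Rightarrow\forall a\,(\mathit{Ax}(a)\Rightarrow\mathit{Tr}(a)).$$
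In $\mathbb N$, only the set of true sentences satisfies $\mathit{TC}$. So $\tau$ holds in $\mathbb N$ under *every* interpretation of $\mathit{Tr}$.

**2. Attempts to refute $\tau$.** Write $\neg\tau$ in prenex form $\forall u_1\exists v_1\dots\forall u_m\exists v_m\,\theta$, with $\theta$ quantifier-free. A *table of size $n$* codes functions $g_i:\{0,\dots,n-1\}^i\to\mathbb N$ for $1\le i\le m$, and a binary word $w$ of length at least $n$. We require that, for all $u_1,\dots,u_m<n$, the formula
$$\theta\big(\bar u,\,g_1(u_1),\dots,g_m(u_1,\dots,u_m)\big)$$
consults $\mathit{Tr}$ only at positions of $w$, and is true when $\mathit{Tr}$ is read from $w$.

Let $b\prec_2a$ mean that $a$ and $b$ are tables, that $b$ has greater size, and that the functions and the word of $b$ extend those of $a$. This relation is primitive recursive, and PA proves it transitive. It is well-founded: the union of an infinite descending sequence would provide an interpretation of $\mathit{Tr}$ in $\mathbb N$ and Skolem functions for $\neg\tau$, contradicting step 1.

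Let $\mathit{Good}(a)$ be the formula saying that:

- $a$ is a table;
- its word is an initial segment of the characteristic function of $\mathit{Tr}$;
- each $g_i(u_1,\dots,u_i)$ is the least $v_i$ that satisfies the rest of the prenex formula, given $u_1,\dots,u_i$ and the values of $g_1,\dots,g_{i-1}$.

The second recursion is along $\prec_2$, with $\Phi_2(a,Z)=\mathit{Good}(a)\wedge\forall b\,\neg Z(b)$. By Lemma 3, the resulting system $\mathcal R_\infty$ is orthogonal, terminating and solvable.

**3. The paradox.** Take any two-valued model of $\mathcal R_\infty$. By Lemma 4, $\mathfrak N$ satisfies $\mathit{TC}$ and
$$Y(a)\Leftrightarrow\mathit{Good}(a)\wedge\forall b\prec_2a\ \neg Y(b).\tag{2}$$
Suppose that $\tau$ fails in $\mathfrak N$. Induction holds there for formulæ containing $\mathit{Tr}$. So the least witnesses for $\neg\tau$ exist and define total functions, and the restrictions of these functions and of $\mathit{Tr}$ to bounded sets are coded. Hence $\mathfrak N$ has a good table, and every good table $a$ has a good extension $b\prec_2a$.

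Assume $Y(a)$. Then $a$ is good, so choose a good $b\prec_2a$. By (2) at $a$ we have $\neg Y(b)$. By (2) at $b$, some $c\prec_2b$ satisfies $Y(c)$. But $c\prec_2a$, which contradicts $Y(a)$. So $Y$ is empty. Then (2) makes $Y$ true of every good table, which is again a contradiction. Therefore $\mathfrak N$ satisfies $\tau$, and hence $\forall a\,(\mathit{Ax}(a)\Rightarrow\mathit{Tr}(a))$.

**4. Finiteness.** The following consequences of $\mathrm{Th}(\mathcal R_\infty)$ are expressed by finitely many sentences:

- $N/{\approx}$ is a well-defined structure for $0,s,+,\times,\mathit{Tr}$;
- it satisfies $I\Sigma_1$, which is finitely axiomatisable [13];
- it satisfies $\mathit{TC}$ and $\forall a\,(\mathit{Ax}(a)\Rightarrow\mathit{Tr}(a))$.

By compactness they follow from $\mathcal R_0$, the two recursions and finitely many class rules. Let $\mathcal R_S$ be this subsystem. It inherits orthogonality, termination and the $\mathcal B$-models of Lemma 3.

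In a model of $I\Sigma_1+\mathit{TC}$, an arithmetical formula holds of given numbers if and only if $\mathit{Tr}$ holds of the corresponding numeral instance. This is proved by external induction on the formula and uses no induction axiom containing $\mathit{Tr}$. For $\chi\in S$, the true $\Sigma_1$ sentence $\mathit{Ax}(\chi)$ holds in $N/{\approx}$. So do $\mathit{Tr}(\chi)$ and therefore $\chi$. The last assertion of the theorem follows from Lemmas 1 and 2 and Theorem 1. ∎

Normalisation in these systems has computational content. It removes all the added rules from proofs of Diophantine statements.

**Proposition 1 (Witnesses).** *Let $S$ be as in Theorem 2, and let $\chi$ be $\exists\bar x\,(p(\bar x)=p'(\bar x))$, where $p,p'$ are polynomials over $\mathbb N$. A normal proofterm of $\vdash\chi^N$ in $\overline{\lambda}\mu\tilde\mu_{\mathcal R_S^\flat}$ uses only rules of $\mathcal R_0^\flat$. If it has $k$ symbols, then $p=p'$ has a solution in natural numbers at most $k$.*

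*Proof.* The derivation is cut-free. So its formulæ arise from $\chi^N$ by decomposition, instantiation and unfolding, respecting polarity. The atoms $N,\approx,\mathit{Add},\mathit{Mul}$ occur only positively in $\chi^N$ and in the right-hand sides of $\mathcal R_0$. The positive universal quantifiers are exactly the quantifiers $\forall X$ of the first two rules. Thus every $\varepsilon$-atom has an eigenvariable as its second argument, and no class rule applies. This proves the first claim.

Take the two-valued structure on $\mathbb N\times\{0,1\}^{\mathbb N}$ with the function symbols and $\varepsilon$ interpreted as in Lemma 3. This time let $N$ hold exactly of the elements whose number is at most $k$. Define $\approx,\mathit{Add},\mathit{Mul}$ by their rules, and each name $P_\psi$ by $\psi$. Call an assignment *null* if it gives every variable the number $0$.

By induction on the derivation, each sequent is true under all null assignments. Two cases need comment. If $N(t)$ is introduced on the right, then $t$ instantiated a quantifier and so occurs in the proofterm. Its number is at most $k$, and $N(t)$ is true. If an eigenvariable $X$ is generalised, the premiss depends on $X$ only through its class, so restricting its number to $0$ loses nothing. All other inferences used are sound under each assignment.

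Thus $\chi^N$ is true in this structure. There $\approx$ is equality of numbers, and $\mathit{Add}$ and $\mathit{Mul}$ imply the true relations between numbers. The witnesses lie in $N$, so they are at most $k$. ∎

## 4 Presenting a consistent theory

We use two classical results.

- **Finite axiomatisability** (Kleene [16]; Craig and Vaught [4]). An r.e. theory over a finite signature, in logic with equality, all of whose models are infinite, has a finitely axiomatised conservative extension with additional predicates.
- **Arithmetical models** (Hilbert and Bernays; see [17, §72]). A consistent sentence of logic without equality has a model with domain $\mathbb N$ whose functions and predicates are arithmetically definable.

A *strict surjection* between structures is a surjective map that commutes with functions and preserves and reflects predicates. By induction on formulæ, its source and target satisfy the same sentences of our equality-free logic.

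**Theorem 3 (Characterisation).** *A classical first-order theory over a finite signature has a normalising presentation if and only if it is consistent and its set of theorems is r.e.*

*Proof.* A finite system has an r.e. set of theorems. If a theory with a normalising presentation were inconsistent, some command would prove the empty sequent. Its normal form would contradict Lemma 1.

Conversely, let $T$ be consistent and r.e.

**1. One axiom.** Add to $T$ a fresh equality symbol, read as identity, and axioms saying that there are infinitely many elements. This is conservative, because every model $M$ of $T$ is the image of a structure on $M\times\mathbb N$ under a strict surjection. Apply finite axiomatisability, and then treat the fresh equality as an ordinary predicate with finitely many congruence axioms. A normalising presentation of the resulting theory is also one of $T$. So we may assume that $T$ has a single axiom $A$, over a finite signature $L$.

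**2. The rules.** Choose an arithmetical model of $A$. Let $F_f(\bar u,v)$ define the graph of each function symbol $f$ in it, and let $F_Q(\bar u)$ define each predicate $Q$. Let $\chi$ be the arithmetical sentence saying that the $F_f$ define total functions and that the structure so defined satisfies $A$. This sentence is true, so Theorem 2 provides a system $\mathcal R_{\{\chi\}}$. We take its symbols disjoint from $L$.

Add a unary function symbol $\mathit{num}$, binary predicates $U$ and $\mathit{Val}$, and a copy $Q'$ of each predicate $Q$ of $L$. Let $A'$ be $A$ with its predicates primed. Abbreviate
$$\mathit{Only}(x,v):=\forall w\,\big(N(w)\Rightarrow(U(x,w)\Leftrightarrow v\approx w)\big),\qquad
\mathit{Val}(\bar x,\bar u):=\bigwedge_i\mathit{Val}(x_i,u_i).$$
Let $\mathcal R$ be $\mathcal R_{\{\chi\}}$ together with the following rules, for all $f$ and $Q$ in $L$:
$$\begin{aligned}
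U(\mathit{num}(u),v)&\to u\approx v\\
U(f(\bar x),v)&\to\exists\bar u\,\big(\mathit{Val}(\bar x,\bar u)\wedge F_f^N(\bar u,v)\big)\\
\mathit{Val}(x,v)&\to N(v)\wedge\Big(\mathit{Only}(x,v)\vee\big(v\approx0\wedge\neg\exists v'\,(N(v')\wedge\mathit{Only}(x,v'))\big)\Big)\\
Q(\bar x)&\to\big(A'\wedge Q'(\bar x)\big)\vee\big(\neg A'\wedge\exists\bar u\,(\mathit{Val}(\bar x,\bar u)\wedge F_Q^N(\bar u))\big).
\end{aligned}$$
The last rule chooses between two interpretations, a familiar device in interpretability theory. It uses the primed predicates if they satisfy the axiom, and the arithmetical model otherwise.

The system $\mathcal R$ is finite and orthogonal. No predicate of $L$ occurs in a right-hand side, and the primed predicates have no rule. Among $U$- and $\mathit{Val}$-atoms, a chain passes from $\mathit{Val}(t,\cdot)$ to $U(t,\cdot)$, and from there to $\mathit{Val}(t',\cdot)$ with $t'$ a proper subterm of $t$. A chain that reaches a predicate of $\mathcal R_{\{\chi\}}$ stays among these predicates, and is finite by the argument of Lemma 3. Hence $\mathcal R$ terminates.

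**3. The rules imply $A$.** Let $M$ be a two-valued model of $\mathcal R$. If $A'$ holds in $M$, then each $Q$ coincides with $Q'$, so $A$ holds.

Suppose that $A'$ fails. The structure $\mathfrak N=N/{\approx}$ satisfies $\chi$. So the formulæ $F_f$ and $F_Q$ define on its domain an $L$-structure $\mathfrak A$ satisfying $A$.

For each $x$ in $M$, the elements $v$ of $N$ with $\mathit{Only}(x,v)$ form either the empty set or one $\approx$-class. Hence $\{v:\mathit{Val}(x,v)\}$ is always exactly one class, which we call $h(x)$. By the first rule, $h(\mathit{num}(u))$ is the class of $u$ for $u$ in $N$, so $h$ is surjective. By the second rule, $h(f(\bar x))=f^{\mathfrak A}(h\bar x)$. By the last rule, $Q(\bar x)$ holds if and only if $Q^{\mathfrak A}(h\bar x)$ does. Thus $h$ is a strict surjection from the $L$-reduct of $M$ onto $\mathfrak A$, and $A$ holds in $M$.

**4. The rules are solvable.** Let $\mathcal B$ be an algebra. By Lemma 3, $\mathcal R_{\{\chi\}}$ has a $\mathcal B$-model with an infinite domain $D_0$. Let $\mathbb T$ be the set of $L$-terms over the set of generators $D_0$, and put $D=D_0\times\mathbb T$.

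The old symbols read only first components, and the old functions return a fixed second component. Since the projection onto $D_0$ is surjective, old formulæ keep their values, and the old rules remain valid.

The new functions return a fixed first component. On second components, $f$ acts as the term constructor, and $\mathit{num}(d_0,t)$ returns the generator $d_0$.

The values $U(d,d')$ and $\mathit{Val}(d,d')$ will depend on $d$ only through its second component $t$. We define them by recursion on $t$:

- if $t$ is a generator $d_0$, then $U(t,d')$ is the value of $u\approx v$ at $d_0$ and the first component of $d'$;
- if $t=f(\bar t)$, then $U(t,\cdot)$ is given by the second rule from the maps $\mathit{Val}(t_i,\cdot)$;
- in both cases, $\mathit{Val}(t,\cdot)$ is then given by the third rule from $U(t,\cdot)$.

Finally, interpret the primed predicates *arbitrarily*, and define each $Q$ by its rule. This is a $\mathcal B$-model of $\mathcal R$.

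**5. The rules are conservative.** Let $\psi$ be an $L$-sentence that does not follow from $A$, and let $M$ be a countable model of $A\wedge\neg\psi$. Carry out step 4 with $\mathcal B=\{0,1\}$. A surjection from $D_0$ onto $M$ extends to $\mathbb T$ by evaluating terms. Composing with the projection onto $\mathbb T$ gives a surjection $g:D\to M$ that commutes with the functions of $L$.

Choose $Q'(\bar d)=Q^M(g\bar d)$. Then $g$ is a strict surjection for the primed predicates, so $A'$ holds. Each $Q$ therefore coincides with $Q'$, and $\psi$ fails in this model of $\mathcal R$.

By steps 3 and 5, $\mathrm{Th}(\mathcal R)$ and $T$ have the same consequences in $L$. By Lemmas 1 and 2 and Theorem 1, $\mathcal R^\flat$ is a normalising presentation of $T$. ∎

In particular, each of ZFC, Quine's NF and $\mathrm{PA}+\neg\mathrm{Con}(\mathrm{PA})$ has a normalising presentation if and only if it is consistent. No $\omega$-model or soundness assumption is needed. There is no conflict with Gödel's second incompleteness theorem: $\chi^N$ speaks about the auxiliary predicate $N$, and not about the theory's own numbers.

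We end with Hypothesis 1. First, the function symbols in the left-hand sides of Theorem 3 cannot be avoided, even for the axiom $\exists x\,P(x)\wedge\exists x\,\neg P(x)$.

**Proposition 2.** *If $\mathcal R$ is left-linear and satisfies Hypothesis 1, then $\mathrm{Th}(\mathcal R)$ has a one-element model.*

*Proof.* Every left-hand side is $P(\bar x)$ with distinct variables. So normal formulæ contain only predicates that head no rule. Interpret these arbitrarily on a single point, and give every other predicate $P$ the value of the normal form of $P(\bar x)$. The normal form of a formula is obtained by replacing its atoms by instances of these normal forms, and all terms denote the same point. Hence every formula has the value of its normal form. The two sides of a rule have the same normal form. ∎

Second, left-linearity must be read into the normalisation theorem of [15]. Consider the following pathological rule, a variant without constants of an example of Dowek and Werner [10]:
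$$P(x,x)\to\forall y\,\big(\forall z\,(P(y,z)\Rightarrow P(x,z))\Rightarrow\neg P(y,x)\big).$$
In any instance, each atom on the right has two different arguments and is irreducible. So this rule and its flattening satisfy Hypothesis 1.

However, the right-hand side is logically equivalent to $\neg P(x,x)$: take $y=x$ in one direction and $z=x$ in the other. The theory is therefore inconsistent. By Lemmas 1 and 2, the flattened system has a well-typed command without a normal form. The step that fails in [15] is the commutation of normal forms with substitution, since $P(y,x)$ is normal and $P(x,x)$ is not.

## 5 Conclusion

For classical r.e. theories over finite signatures, with auxiliary symbols allowed, inconsistency is the only obstacle to strongly normalising superdeduction. Pattern matching in left-hand sides is enough to pass from theories with a one-element model to all the consistent ones. Term rewriting, polarised rules and quantifier alternation within a rule are not needed. Since solvable systems are super-consistent, the same systems also have strongly normalising proofs in intuitionistic natural deduction modulo [7].

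The construction is not designed for proof search, and it takes the consistency of the theory as given. It also shows that the mere existence of a normalising presentation does not imply that a theory's existential theorems are true, as $\mathrm{PA}+\neg\mathrm{Con}(\mathrm{PA})$ illustrates. Witnesses appear when the rules for the data are fixed in advance, as in Proposition 1. A natural next problem is to characterise the theories that have a normalising presentation extending a prescribed system.

## References

1. F. Barbanera and S. Berardi. A symmetric lambda calculus for classical program extraction. *Information and Computation* 125, 1996.
2. P. Brauner, C. Houtmann and C. Kirchner. Principles of superdeduction. *LICS*, 2007.
3. G. Burel. *Consistency implies cut admissibility*, cedric.cnam.fr/fichiers/art_2347.pdf. See also: Cut admissibility by saturation, *RTA-TLCA*, LNCS 8560, 2014.
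4. W. Craig and R. L. Vaught. Finite axiomatizability using additional predicates. *Journal of Symbolic Logic* 23, 1958.
5. P.-L. Curien and H. Herbelin. The duality of computation. *ICFP*, 2000.
6. G. Dowek. What is a theory? *STACS*, LNCS 2285, 2002.
7. G. Dowek. Truth values algebras and proof normalization. *TYPES 2006*, LNCS 4502, 2007.
8. G. Dowek. From proof theory to theories theory. 2010, arXiv:2306.00478.
9. G. Dowek and A. Miquel. Cut elimination for Zermelo set theory. arXiv:2310.20253.
10. G. Dowek and B. Werner. Proof normalization modulo. *Journal of Symbolic Logic* 68, 2003.
11. G. Dowek and B. Werner. Arithmetic as a theory modulo. *RTA*, LNCS 3467, 2005.
12. D. Flumini and K. Sato. From hierarchies to well-foundedness. *Archive for Mathematical Logic* 53, 2014.
13. P. Hájek and P. Pudlák. *Metamathematics of First-Order Arithmetic*. Springer, 1993.
14. O. Hermant. Semantic cut elimination in the intuitionistic sequent calculus. *TLCA*, LNCS 3461, 2005.
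15. C. Houtmann. Superdeduction in $\overline{\lambda}\mu\tilde\mu$. *CL&C 2010*, arXiv:1101.5443.
16. S. C. Kleene. Finite axiomatizability of theories in the predicate calculus using additional predicate symbols. *Memoirs of the AMS* 10, 1952.
17. S. C. Kleene. *Introduction to Metamathematics*. North-Holland, 1952.
18. G. Kreisel, J. Shoenfield and H. Wang. Number theoretic concepts and recursive well-orderings. *Archiv für mathematische Logik und Grundlagenforschung* 5, 1960.
19. S. Lengrand and A. Miquel. Classical $F_\omega$, orthogonality and symmetric candidates. *Annals of Pure and Applied Logic* 153, 2008.
20. E. Polonovski. Strong normalization of $\overline{\lambda}\mu\tilde\mu$-calculus with explicit substitutions. *FoSSaCS*, 2004.
21. S. Yablo. Paradox without self-reference. *Analysis* 53, 1993.
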